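# Black-box robustness against oblivious outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $X^*\in\mathbb R^m$ is observed as $Y=X^*+N$. The entries of $N$ are independent and symmetric, and all that is known about their laws is that each puts mass at least $\alpha$ on $[-1,1]$. D'Orsi, Nasser, Novikov and Steurer showed that sum-of-squares certificates for Gaussian noise yield estimators for this model. We ask whether *every* algorithm for Gaussian noise does.

Our main result is a polynomial-time black-box reduction for unknown, non-identical noise laws. For any samplable prior, an algorithm for Gaussian noise of standard deviation $\tilde O\big((1+\sqrt{\|X^*\|_2\|X^*\|_\infty})/\alpha\big)$ yields an algorithm with the same error guarantee under oblivious noise. The reduction runs the given algorithm on simulated data to decide which observations to discard. As a consequence, for constant $\alpha<1$, tensor PCA with a sign-vector spike has the same threshold under oblivious and Gaussian noise at every running time, up to a logarithmic factor in the signal and a polynomial factor in time.

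For identically distributed noise of unknown law, a second reduction handles every signal set, at standard deviation $m^{\varepsilon}(1+\|X^*\|_\infty)/\al$. Finally, if one-way functions exist, no general reduction is possible once the noise laws may both vary across entries and depend on the signal.

## 1 Introduction

Many estimation problems ask for a structured vector $X^*\in\mathbb R^m$ given $Y=X^*+N$. Regression, low-rank matrix estimation, sparse PCA and tensor PCA all have this form. Algorithms for them are usually developed for Gaussian noise first.

A much weaker assumption is that $N$ is **$\alpha$-oblivious**: its entries are independent, symmetric about zero, and satisfy $\Pr[|N_i|\le1]\ge\alpha$. Their laws are unknown, may differ from entry to entry, and need not have moments. Efficient estimators for such noise were first obtained one problem at a time [dNS21, dLN+21].

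D'Orsi, Nasser, Novikov and Steurer [dNNS23] proposed a general principle: solving a problem under Gaussian noise of standard deviation about $(1+\|X^*\|_\infty)/\alpha$ should suffice to solve it under $\alpha$-oblivious noise. They established a version of this when sum-of-squares can certify a bound on the Gaussian complexity of the signal set. Their theorem does not apply to algorithms that come without such a certificate. It also weakens the error guarantee, turning a relative error $\varepsilon$ into $\sqrt\varepsilon$ in the problems studied earlier.

We show that much of this principle has nothing to do with sum-of-squares. Informally:

> *An arbitrary algorithm for Gaussian noise can be used as a subroutine to solve the same problem under oblivious noise. This holds if the noise is identically distributed, or if the signal is delocalized and independent of the noise laws. It fails in general.*

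The main obstacle is heterogeneity. Any bounded entrywise transformation passes the signal through with a strength that depends on the noise law of that entry. An algorithm promised Gaussian input owes us nothing on such a distorted signal. We do not remove the distortion. We choose one that the given algorithm tolerates.

### 1.1 Results

An estimation problem consists of a samplable prior for $X^*$ and a computable predicate that says whether an output is a success for $X^*$, such as $\|\hat X-X^*\|_2\le r$.

**Theorem 1.1 (Meta-theorem).** *Let $\delta\in(0,1/4]$, $\alpha\in(0,1]$ and $b\ge1$. Suppose that $\|X\|_2\|X\|_\infty\le\delta b^2$ on the support of the prior, and let*
$$\sigma\ \ge\ \frac{20\,b\sqrt{\log(m/\delta^2)}}{\alpha}.$$
*Suppose an algorithm $\mathcal A$ succeeds with probability $P$ on input $X^*+\sigma G$, where $G\sim N(0,I_m)$.*

*Then there is an algorithm that succeeds with probability at least $P-O(\delta)$ on input $X^*+N$, for every $\alpha$-oblivious $N$ independent of $X^*$. It makes $O(m^3/\delta^2)$ calls to $\mathcal A$, the sampler and the predicate, and otherwise runs in time polynomial in $m/\delta$.*

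The predicate is the same in both models, so nothing is lost in the error rate. The algorithm $\mathcal A$ may be spectral, message passing, algebraic or quantum.

To read the norm condition, suppose that $\alpha,\delta$ are constants and all entries of $X^*$ have equal magnitude. Up to a logarithm, the condition is then $\|X^*\|_2^2\lesssim\sigma^2\sqrt m$. This is the range in which the norm of the Gaussian observation does not reveal the presence of the signal.

**Tensor principal component analysis.** When sign flips act transitively on the signal set, no prior is needed and the noise laws may depend on the signal.

**Theorem 1.2 (Oblivious and Gaussian tensor PCA are equivalent).** *Fix $p\ge2$ and $\alpha\in(0,1)$. Suppose that for uniform $v\in\{\pm1/\sqrt n\}^n$, a time-$T$ algorithm given $\lambda_0v^{\otimes p}+G$ finds a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge0.99$, with probability $0.9$.*

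*Then for every known $\lambda\ge C_{p,\alpha}\lambda_0\log n$ there is an algorithm with running time $n^{O(p)}T$ that does the same with probability $0.8$ given $\lambda v^{\otimes p}+N$. It works for every such $v$ and every $\alpha$-oblivious $N$.*

The converse is immediate, since Gaussian noise of a suitable constant variance is $\alpha$-oblivious. The theorem transfers the subexponential trade-off of [WEM19, KX26], and it would transfer any future algorithm below the conjectured threshold $n^{p/4}$.

**Identically distributed noise.** Here we need neither a prior nor a bound on $\|X^*\|_2$. By rescaling, we may assume $\|X^*\|_\infty\le1$.

**Theorem 1.3.** *Fix $\varepsilon\in(0,1]$. Let $m$ be large, $\alpha\ge1/m$ and $\sigma\ge m^\varepsilon/\alpha$. There is an oracle algorithm running in time $m^{O_\varepsilon(1)}$ with the following guarantee.*

*Let $X^*\in[-1,1]^m$, and suppose $\|\mathcal A(X^*+\sigma G)-X^*\|_2\le r$ with probability $P$. Let $N$ be $\alpha$-oblivious with identically distributed entries of unknown law. Given $X^*+N$ and access to $\mathcal A$, the algorithm outputs $\hat X$ with*
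$$\|\hat X-X^*\|_2\le O(r)+O_\varepsilon\big(\sqrt{\log m}/\alpha\big)$$
*with probability at least $P-O_\varepsilon(1/m)$.*

Up to the factor $m^\varepsilon$, this is the noise level proposed in [dNNS23], now for all algorithms and all signal sets.

**Recognizable outliers.** If outliers can be identified, so that they act as erasures, the method loses nothing in the signal-to-noise ratio.

**Theorem 1.4.** *Let the signal and data $(X^*,D_1,\dots,D_m)$ have any samplable joint law. Suppose $\mathcal A$ succeeds with probability $P$ when each $D_i$ is revealed independently with probability $\alpha$. Then, with $O(m^3/\delta^2)$ calls to $\mathcal A$, one can succeed with probability $P-\delta$ when each $D_i$ is revealed independently with an unknown fixed probability $p_i\ge\alpha$.*

Thus sharp polynomial-time thresholds for randomly sampled data are unaffected by this kind of semirandom sampling.

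**A separation.** The model of [dNNS23] lets an adversary choose the signal and the noise laws together. In that generality, some hypothesis beyond a Gaussian algorithm is necessary.

**Theorem 1.5.** *Assume one-way functions exist. There are sets $\Omega_m\subseteq\{\pm m^{-1/4}\}^m$ with the following properties, where success is required for every $X^*\in\Omega_m$.*

1. *Under Gaussian noise of standard deviation $m^{1/5}$, a polynomial-time algorithm achieves $\|\hat X-X^*\|_2^2=o(\|X^*\|_2^2)$ with high probability.*
2. *Under every $0.99$-oblivious noise, an inefficient algorithm does the same.*
3. *No polynomial-time algorithm achieves $\|\hat X-X^*\|_2^2\le0.99\|X^*\|_2^2$ with probability $1/2$ under every $0.99$-oblivious noise.*

Here $\|X^*\|_2\|X^*\|_\infty=1$. So independence from the signal cannot be dropped from Theorem 1.1, and identical distribution cannot be dropped from Theorem 1.3.

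**Comparison with other results.** Earlier reductions between noise models start from a known law. Rejection kernels [MW15, BBH18] treat signals with two possible entry values. Lou, Bresler and Pananjady [LBP24] treat real-valued signals under Laplace, Erlang and uniform noise; this is the closest precursor of Theorem 1.3. Reductions involving tensor PCA are developed in [BH26]. Transformations and algorithms tailored to non-Gaussian spiked models appear in [PWBM18, DHS20], and problem-specific reweighting for semirandom matrix completion appears in [CG18]. Oblivious and heteroskedastic regression have computational gaps of their own [DGK+25, CS26]. Theorem 1.5 is analogous to the separation between random and Massart noise for halfspaces [DKMR22].

Our results do not subsume [dNNS23]. They do not cover additional adversarial corruptions or the quasipolynomial-time guarantee for sparse PCA. We leave open whether $\sqrt{\|X^*\|_2\|X^*\|_\infty}$ can be replaced by $\|X^*\|_\infty$ in Theorem 1.1.

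## 2 Techniques

**Tensor PCA as a running example.** Let $X^*=\lambda v^{\otimes p}$ have tiny entries. Replace each $Y_i$ by a random sign with mean $\tanh Y_i$. By symmetry of the noise, this sign has mean about $a_iX_i^*$, where $a_i=\mathbb E\tanh'(N_i)\gtrsim\alpha$. If the $a_i$ were equal and known, a rejection kernel would turn these signs into Gaussian observations. Instead, the spike has been multiplied entrywise by an unknown tensor.

**Steering.** Let $\Phi(w)$ be the success probability of the given algorithm, averaged over the prior, when the $i$-th sign has mean $w_iX_i^*$. This function is multilinear, and we can estimate it by planting our own signals. It is large at a known constant vector $(\rho,\dots,\rho)$, where $\rho\le a_i$ for all $i$.

Process the entries in order. If $\partial_i\Phi>0$, keep entry $i$, which raises its weight from $\rho$ to $a_i$. Otherwise discard it, which lowers its weight to zero. In both cases $\Phi$ does not decrease. This greedy use of conditional expectations resembles the tampering attacks of [ACM+14, MM17].

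**Probing.** To compute the next derivative we need the earlier weights, which are unknown. However, $\tanh'(Y_i)$ is a nearly unbiased estimate of $a_i$. We use a random half of the entries for such probes and the other half to carry the signal. Steering then guarantees success in a *simulated* experiment whose weights are the probe outcomes.

**From simulation to data.** The decisions could overfit the probes. But the algorithm sees them only through weakly biased signs, which carry at most $\|X^*\|_2^2$ nats. An information bound of the kind used in adaptive data analysis [RZ16, XR17] shows that the simulated and real success probabilities differ by at most $\|X^*\|_2\|X^*\|_\infty$.

**Identically distributed noise.** For large signals, a Gaussian likelihood ratio must be matched beyond first order. We build bounded, nearly unbiased estimators of $x,x^2,\dots,x^J$ from a single sample $x+N$. They exist at a scale beyond which the mass of the noise grows sublinearly. They depend on the unknown law through constantly many parameters, which we enumerate.

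## 3 Preliminaries

We write $\odot$ for the entrywise product, $\phi$ for the standard Gaussian density, $\mathrm{He}_j$ for the monic Hermite polynomials, and $\psi=\tanh$. Algorithms may evaluate elementary functions and sample Gaussians; we ignore rounding errors. Subroutines are stopped when their time bound expires.

A function $f$ on $\{\pm1\}^m$ or $\{0,1\}^m$ is identified with its multilinear extension. So $f(y)$ is its expectation on independent inputs with means $y_i$.

We use two standard facts. The first follows from Pinsker's inequality and the second from the Donsker–Varadhan formula.

**Fact 3.1.** $d_{TV}(\bigotimes_iP_i,\bigotimes_iQ_i)^2\le\frac12\sum_i\chi^2(P_i\|Q_i)$.

**Fact 3.2.** *If $\mathbb E_Qe^{tW}\le e^{t^2v^2/2}$ for all real $t$, then $|\mathbb E_PW|\le v\sqrt{2\,\mathrm{KL}(P\|Q)}$.*

**Lemma 3.3.** *Let $N$ be a symmetric random variable with $\Pr[|N|\le1]\ge\alpha$. Put $g(x)=\mathbb E\psi(x+N)$ and $a=g'(0)$. Then $0.4\alpha\le a\le1$, and for $|x|\le2$,*
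$$e^{-4}a\le g'(x)\le e^4a,\qquad g'(x)=a(1+O(x^2)),\qquad g(x)=ax(1+O(x^2)).$$

*Proof.* We have $0<\psi'\le1$, and $\psi'>0.4$ on $[-1,1]$. Also $|\psi''|\le2\psi'$ and $|\psi'''|\le4\psi'$. The bound on $\psi''$ gives $e^{-4}\le\psi'(t+x)/\psi'(t)\le e^4$, which proves the first displayed inequality. It follows that $|g'''|\le4e^4a$ on $[-2,2]$. Since $g$ is odd, $g(0)=g''(0)=0$, and Taylor's theorem gives the rest. ∎

## 4 Meta-theorem

We prove Theorem 1.1 from three lemmas.

**Lemma 4.1 (Steering).** *Let $\Phi:\{0,1\}^m\to[0,1]$, and suppose that for each $w\in\{0,1\}^m$ we can sample a bit with mean $\Phi(w)$. Let $U_i$ be independent bits with unknown means $p_i\ge\rho$. Using $O(m^3/\delta^2)$ samples, one can choose $c\in\{0,1\}^m$ so that*
$$\mathbb E\,\Phi(c\odot U)\ge\Phi(\rho,\dots,\rho)-\delta.$$
*Each $c_i$ depends only on $U_1,\dots,U_{i-1}$ and internal coins.*

*Proof.* Let $W^{(i)}=(c_1U_1,\dots,c_iU_i,\rho,\dots,\rho)$ and $d_i=\partial_i\Phi(W^{(i-1)})$. This derivative is the difference of two probabilities, obtained by setting coordinate $i$ to $1$ and to $0$. We can sample both by drawing the later coordinates as independent bits with mean $\rho$. Hence $O(m^2/\delta^2)$ samples give an estimate with $\mathbb E|\hat d_i-d_i|\le\delta/m$.

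Set $c_i=1$ if $\hat d_i>0$, and $c_i=0$ otherwise. Then $\hat d_i(c_ip_i-\rho)\ge0$. Since $\Phi$ is multilinear and $U_i$ is independent of $(d_i,c_i)$,
$$\mathbb E\big[\Phi(W^{(i)})-\Phi(W^{(i-1)})\big]=\mathbb E[d_i(c_ip_i-\rho)]\ge-\mathbb E|\hat d_i-d_i|\ge-\delta/m.$$
Sum over $i$. ∎

**Lemma 4.2 (No overfitting).** *Let $f:\{\pm1\}^m\to[0,1]$ and $F(y)=f(y/2)$. Fix $x\in[-1,1]^m$. Let $\mu^0,\mu^1$ be random vectors with $|\mu_i^0|,|\mu_i^1|\le|x_i|$, and suppose the entries of $\xi=\mu^1-\mu^0$ form a martingale difference sequence. Then*
$$|\mathbb EF(\mu^1)-\mathbb EF(\mu^0)|\le\|x\|_2\|x\|_\infty.$$

*Proof.* We first bound the gradient. Fix $r\in\{\pm1\}^m$, and let $s$ have independent sign entries with means $y=r/2$. The variables $(s_i-y_i)/\sqrt{1-y_i^2}$ are centered and orthonormal, and $\mathbb E[f(s)(s_i-y_i)]=(1-y_i^2)\partial_if(y)$. Bessel's inequality gives
$$\tfrac34\|\nabla f(y)\|_2^2\le\operatorname{Var}f(s)\le\tfrac14.$$
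Thus $\|\nabla F(r)\|_2^2\le1/12$.

For $t\in[0,1]$, put $\mu^t=\mu^0+t\xi$. Given $(\mu^0,\mu^1)$, let $R$ have independent sign entries with means $\mu^t$. The partial derivatives of $F$ are multilinear, so
$$\frac d{dt}\mathbb EF(\mu^t)=\mathbb E\langle\xi,\nabla F(\mu^t)\rangle=\mathbb E\langle\xi,\nabla F(R)\rangle.$$

Let $P_t$ be the law of $(\mu^0,\mu^1,R)$. Let $Q$ be the law in which $R$ is instead uniform and independent of $(\mu^0,\mu^1)$. Then
$$\mathrm{KL}(P_t\|Q)\le\mathbb E\sum_i(\mu_i^t)^2\le\|x\|_2^2.$$
Under $Q$, condition on $R$. Since $|\xi_i|\le2\|x\|_\infty$, Hoeffding's lemma applied to each martingale difference gives
$$\mathbb E_Q\,e^{\tau\langle\xi,\nabla F(R)\rangle}\le e^{\tau^2\|x\|_\infty^2/6}\qquad(\tau\in\mathbb R).$$
By Fact 3.2, the derivative has absolute value at most $\sqrt{2/3}\,\|x\|_2\|x\|_\infty$. Integrate over $t$. ∎

The last lemma is a first-order rejection kernel in the style of [MW15, BBH18].

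**Lemma 4.3 (From signs to Gaussians).** *Let $\delta\le1/4$, $\kappa\in(0,1]$, $L=2\sqrt{\log(m/\delta^2)}$ and $\sigma\ge L/\kappa$. There is an efficient randomized map $\Gamma$ with the following property. If $\|x\|_\infty\le1/2$, $\sum_ix_i^4\le\delta^2$, and $s$ has independent sign entries with means $\kappa x_i$, then*
$$d_{TV}\big(\Gamma(s),N(x,\sigma^2I_m)\big)=O(\delta).$$

*Proof.* Let $\tau(z)=z\mathbf 1_{|z|\le L}$. Map $s_i$ to $\sigma z$, where $z$ has density
$$\phi(z)\Big(1+\frac{s_i\tau(z)}{\kappa\sigma}\Big).$$
This is a probability density bounded by $2\phi$, so it can be sampled by rejection. With $u=x_i/\sigma$, the unconditional density is $\phi(1+u\tau)\ge\phi/2$. The $\chi^2$-divergence of $N(u,1)$ from it is therefore at most
$$2\,\mathbb E_\phi\big(e^{uz-u^2/2}-1-u\tau(z)\big)^2\le4(e^{u^2}-1-u^2)+4u^2\,\mathbb E_\phi z^2\mathbf 1_{|z|>L}=O(x_i^4+e^{-L^2/4}).$$
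These bounds sum to $O(\delta^2)$. Apply Fact 3.1. ∎

*Proof of Theorem 1.1.* Dividing everything by $b\ge1$ keeps the noise $\alpha$-oblivious, so assume $b=1$. Every $x$ in the support of the prior then has $\|x\|_\infty\le\sqrt\delta\le1/2$ and $\sum_i x_i^4\le\delta^2$. Put $\rho=\alpha/5$, and take $\Gamma$ from Lemma 4.3 with $\kappa=\rho/2$.

*An algorithm on signs.* On input $r\in\{\pm1\}^m$, let $\mathcal B$ draw independent signs $s$ with means $r/2$ and return $\mathcal A(\Gamma(s))$. Let $f_x(s)$ be the probability that $\mathcal A(\Gamma(s))$ is a success for $x$. On independent signs with means $y$, the algorithm $\mathcal B$ then succeeds with probability $F_x(y)=f_x(y/2)$. Define
$$\Phi(w)=\mathbb E_XF_X(w\odot X),$$
with $X$ drawn from the prior. This function is multilinear. We can sample a bit with mean $\Phi(w)$ using one call each to the sampler, $\mathcal A$ and the predicate. Lemma 4.3 gives
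$$\Phi(\rho,\dots,\rho)\ge P-O(\delta).\tag{4.1}$$

*The reduction.*

1. For each $i$, toss a fair coin. On heads, draw a bit $U_i$ with mean $\psi'(Y_i)$ and an independent uniform sign $S_i$. On tails, set $U_i=0$ and draw a sign $S_i$ with mean $\psi(Y_i)$.
2. Apply the procedure of Lemma 4.1 to $\Phi$ and $U$, obtaining $c$.
3. Let $R_i=S_i$ if $c_i=1$, and let $R_i$ be a fresh uniform sign otherwise. Output $\mathcal B(R)$.

*The law of Step 1.* Condition on $X^*=x$. Let $g_i,a_i$ be as in Lemma 3.3 for $N_i$, and put $p_i=a_i/2\in[\rho,1/2]$. The pairs $(U_i,S_i)$ are independent. For $s=\pm1$,
$$\Pr[U_i=1,S_i=s]=\tfrac14g_i'(x_i),\qquad\Pr[U_i=0,S_i=s]=\tfrac12\big(1-\tfrac12g_i'(x_i)+\tfrac s2g_i(x_i)\big).$$
Compare this with the *ideal law*, in which the corresponding probabilities are
$$\tfrac12p_i\qquad\text{and}\qquad\tfrac12(1-p_i+sp_ix_i)\ge\tfrac18.$$
By Lemma 3.3, all four ratios are $1+O(x_i^2)$. By Fact 3.1, switching to the ideal law changes the success probability by $O(\delta)$.

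*Analysis under the ideal law.* Now $U$ is independent of $X^*$, and $U_i$ has mean $p_i$. Given $x$, $U$ and $c$, the signs $R_i$ are independent with means
$$\mu_i^0=c_i(1-U_i)\frac{p_i}{1-p_i}x_i.$$
Put $\mu_i^1=c_iU_ix_i$. Both are at most $|x_i|$ in absolute value, and
$$\mu_i^1-\mu_i^0=c_ix_i\,\frac{U_i-p_i}{1-p_i}.$$
This is a martingale difference sequence, because $c_i$ is determined by $U_1,\dots,U_{i-1}$ and the steering coins. Lemma 4.2 gives $\mathbb EF_x(\mu^0)\ge\mathbb EF_x(\mu^1)-\delta$.

Average over $x$. Since $(c,U)$ is independent of $X^*$, the success probability is at least $\mathbb E\,\Phi(c\odot U)-\delta$. Lemma 4.1 and (4.1) finish the proof. ∎

## 5 Identically distributed noise

We prove Theorem 1.3. The first step produces a list that contains a Gaussian observation, and does not need symmetry of the noise.

**Lemma 5.1.** *With the parameters of Theorem 1.3, one can construct a family $\mathcal K$ of $m^{O_\varepsilon(1)}$ efficiently computable functions $k(y,z)$, each satisfying $|k|\le1/2$ and $\int k(y,z)\phi(z)\,dz=0$ for all $y$. For every law $\nu$ with $\nu([-1,1])\ge\alpha$, some $k\in\mathcal K$ satisfies*
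$$\int\Big|1+\tfrac12\mathbb E_{N\sim\nu}k(x+N,z)-e^{xz/\sigma-x^2/(2\sigma^2)}\Big|\,\phi(z)\,dz=O_\varepsilon(m^{-2})\qquad\text{for all }|x|\le1.$$

*Proof.* Put $h=m^{\varepsilon/4}$, $\theta=1-\varepsilon/4$ and $J=\lceil8/\varepsilon\rceil$. For $1\le j\le J$, let $\tau_j$ be $\mathrm{He}_j\mathbf 1_{|z|\le\log m}$ minus its Gaussian mean. For large $m$, it is bounded by $O_\varepsilon(\log^Jm)$ and is within $m^{-2}$ of $\mathrm{He}_j$ in $L^1(\phi)$.

Let $\mathcal K$ consist of the functions
$$k(y,z)=\sum_{j=1}^J\sum_{l=0}^J\gamma_{jl}\,\chi_l(y/s)\,\tau_j(z).$$
Here $(\chi_0,\dots,\chi_J)$ ranges over the finite family of Lemma A.1, $s\le m^2$ ranges over $h,2h,4h,\dots$, and each $\gamma_{jl}$ is a multiple of $m^{-2}$ with $|\gamma_{jl}|\le m^{-\varepsilon/3}$. The size bound and the mean-zero condition are immediate, and $|k|\le1/2$ for large $m$.

Given $\nu$, choose $s\in\{h,2h,4h,\dots\}$ to maximize $\nu([-s,s])/s^\theta$, and put $q=\nu([-s,s])$. Then $1\ge q\ge\alpha(s/h)^\theta$. Hence $s/h\le m^{1/\theta}$, so $s\le m^2$ and
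$$\frac sq\le\frac h\alpha\Big(\frac sh\Big)^{1-\theta}\le\frac{m^{7\varepsilon/12}}\alpha\le m^{-5\varepsilon/12}\sigma.\tag{5.1}$$

By maximality, the measure $\mu(A)=\nu(sA)/q$ satisfies the hypotheses of Lemma A.1. Inverting the matrix in that lemma gives coefficients $|w_{jl}|\le2$ such that $\eta_j=\sum_lw_{jl}\chi_l$ satisfies
$$\int\eta_j^{(i)}\,d\mu=\mathbf 1_{i=j}\qquad(0\le i\le J).$$
The supports of the $\chi_l$, enlarged by $1$, have $\mu$-measure $O_\varepsilon(1)$. Taylor's theorem therefore gives
$$\frac1q\,\mathbb E\,\eta_j\Big(\frac{x+N}s\Big)=\int\eta_j(t+x/s)\,d\mu(t)=\frac{(x/s)^j}{j!}+O_\varepsilon(s^{-J-1}),$$
and $s^{-J-1}\le m^{-2}$.

Take $\gamma_{jl}=2(s/\sigma)^jw_{jl}/q$, rounded toward zero to the grid. By (5.1) and $q\le1$, these coefficients are at most $4m^{-5\varepsilon/12}\le m^{-\varepsilon/3}$ in absolute value. For this $k$,
$$\tfrac12\mathbb E\,k(x+N,z)=\sum_{j=1}^J\Big(\frac{(x/\sigma)^j}{j!}+O_\varepsilon(m^{-2})\Big)\tau_j(z).$$
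Compare with $e^{uz-u^2/2}=\sum_{j\ge0}u^j\mathrm{He}_j(z)/j!$ at $u=x/\sigma$. The terms with $j>J$ have total $L^2(\phi)$ norm at most $2\sigma^{-J-1}\le2m^{-2}$. ∎

We select from the list by pairwise tests, following Birgé [Bir06].

*Proof of Theorem 1.3.* Put each coordinate in a test set $T$ independently with probability $1/2$. For each $k\in\mathcal K$, draw a vector $Z^k$ using fresh randomness for each entry. The entry $Z_i^k/\sigma$ has density $\phi$ if $i\in T$, and density $\phi(z)(1+k(Y_i,z))$ otherwise. Clip $\mathcal A(Z^k)$ to $[-1,1]^m$ to obtain a candidate.

For the function $k$ supplied by Lemma 5.1, $Z^k$ is within total variation distance $O_\varepsilon(1/m)$ of $N(X^*,\sigma^2I_m)$. So its candidate $A$ satisfies $\|A-X^*\|_2\le r$ with probability at least $P-O_\varepsilon(1/m)$.

For two candidates, define the antisymmetric score
$$\Delta(B,B')=\sum_{i\in T}(B_i-B_i')\,\psi\Big(Y_i-\frac{B_i+B_i'}2\Big).$$

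Fix a candidate $B$ from another call. Condition on the two vectors and the coins of $\mathcal A$ that produced $A$ and $B$. The pairs $(\mathbf 1_{i\in T},N_i)$ remain independent across $i$. Since $|k|\le1/2$, the conditional probability of $i\in T$ is at least $1/(1+9/4)>1/4$. Given $i\in T$, the variable $N_i$ still has its original law.

Write $D=A-B$, so that $X^*-(A+B)/2=D/2+(X^*-A)$. By Lemma 3.3, the conditional mean of $\Delta(A,B)$ is
$$\sum_i\omega_iD_i\big(D_i/2+X_i^*-A_i\big),\qquad\omega_i\in[e^{-4}a/4,\ e^4a],$$
where $a\ge0.4\alpha$ is the same for all $i$. If $\|A-X^*\|_2\le r$, this is at least $a(c\|D\|_2^2-Cr\|D\|_2)$ for absolute constants $c,C>0$. By Hoeffding's inequality, the score falls more than $\|D\|_2\sqrt{2\log(m|\mathcal K|)}$ below its mean with probability at most $1/(m|\mathcal K|)$.

Take a union bound over $B$. With probability at least $P-O_\varepsilon(1/m)$, we have $\|A-X^*\|_2\le r$, and $\Delta(A,B)>0$ whenever
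$$\|A-B\|_2>R_0:=C'\Big(r+\frac{\sqrt{\log(m|\mathcal K|)}}\alpha\Big).$$

Define the radius of a candidate $B$ as $\max\{\|B-B'\|_2:\Delta(B,B')\le0\}$, and output a candidate $\hat X$ of least radius. Both $A$ and $\hat X$ have radius at most $R_0$. One of $\Delta(A,\hat X)$ and $\Delta(\hat X,A)$ is nonpositive, so $\|\hat X-A\|_2\le R_0$. ∎

## 6 Applications

### 6.1 Tensor PCA with oblivious outliers

*Proof of Theorem 1.2.* Let $m=n^p$, and let $\delta$ be a small absolute constant. Put $\Lambda=20\sqrt{\log(m/\delta^2)}$.

Suppose first that $\lambda_0\le\sqrt\delta\,\alpha n^{p/4}/\Lambda$. Draw a uniform $s\in\{\pm1\}^n$ and multiply the observation entrywise by $s^{\otimes p}$. The new spike $s\odot v$ is uniform. For each fixed $s$, the new noise has the same law as $N$, so it is independent of the new spike.

Apply Theorem 1.1 with $\sigma=\lambda/\lambda_0$ and $b=\alpha\sigma/\Lambda$. The assumption on $\lambda$ gives $b\ge1$, and
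$$\|X^*\|_2\|X^*\|_\infty=\lambda^2n^{-p/2}\le\delta b^2.$$
Multiplying the output entrywise by $s$ gives the required vector with probability $0.9-O(\delta)\ge0.8$.

In the remaining case, $\lambda\gtrsim n^{p/4}\sqrt{\log n}$. For fixed $p$ and $\alpha$, Theorem 1.3 of [dNNS23] finds the required vector with high probability in time $n^{O(p)}$ whenever
$$\lambda\ge C(\log n)^{1/4}n^{p/4}\qquad\text{and}\qquad\|v\|_\infty\le C^{-1}(\log n)^{-1/(4p)}n^{-1/4}.$$
Both conditions hold for large $n$. ∎

The sign-flip argument applies equally to any signal set that is an orbit of a samplable subgroup of $\{\pm1\}^m$, such as a binary linear code.

### 6.2 Recognizable outliers

*Proof of Theorem 1.4.* For $w\in\{0,1\}^m$, let $\Phi(w)$ be the success probability of $\mathcal A$ when exactly the entries with $w_i=1$ are revealed. Then $\Phi(\alpha,\dots,\alpha)=P$.

Let $U_i$ indicate that $D_i$ is available. Apply Lemma 4.1 with $\rho=\alpha$, and give $\mathcal A$ the entries with $c_iU_i=1$. This pattern is independent of the signal and the data, so the success probability is $\mathbb E\,\Phi(c\odot U)\ge P-\delta$. ∎

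## 7 Reduction from pseudorandom generators

*Proof of Theorem 1.5.* Let $m=k^{100}$, $\ell=k^{98}$ and $b=m^{-1/4}$. One-way functions yield a generator $H:\{\pm1\}^k\to\{\pm1\}^{m-k\ell}$ whose output on a uniform seed is indistinguishable from uniform in polynomial time [HILL99].

Split the first $k\ell=o(m)$ coordinates, the *head*, into blocks $I_1,\dots,I_k$ of length $\ell$. Call the remaining coordinates the *tail*. Define
$$\Omega_m=\Big\{b\cdot(u,H(s)):\ s\in\{\pm1\}^k,\ u\in\{\pm1\}^{k\ell},\ s_j\sum_{i\in I_j}u_i\ge\frac\ell{400}\ \text{ for all }j\Big\}.$$

*Part 1.* Each block sum has signal at least $b\ell/400$ in the direction $s_j$, and noise of standard deviation $m^{1/5}\sqrt\ell$. Their ratio is $m^{0.04}/400$. So the signs of the block sums equal $s$ with high probability. Output $b\cdot(0,H(s))$.

*Part 2.* Choose $s'$ to maximize $\langle H(s'),\psi(Y_{\rm tail})\rangle$. Suppose $H(s')$ differs from $H(s)$ in $d$ places. By Lemma 3.3, the score of $s$ minus that of $s'$ is a sum of $d$ independent bounded terms, each with mean $\Omega(b)$. It is nonpositive with probability $e^{-\Omega(b^2d)}$. By a union bound over the $2^k$ seeds, the maximizer has $d=O(k/b^2)=o(m)$ with high probability. Output $b\cdot(0,H(s'))$.

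*Part 3.* Put $\beta=1/199$. Draw $s$ uniformly, and draw the $u_i$ independently with mean $\beta s_j$ for $i\in I_j$. The resulting signal lies in $\Omega_m$ with high probability.

If $i\in I_j$ and $u_i=s_j$, let $N_i$ be uniform on $[-m^2,m^2]$ with probability $0.01$, and uniform on $[-1,1]$ otherwise. Let every other $N_i$ be uniform on $[-1,1]$. For each fixed $(s,u)$, this noise is $0.99$-oblivious.

Write $V_t$ for the uniform law on $[t-1,t+1]$. Since $0.99(1+\beta)=1-\beta$, the law of a head entry given $s$ is
$$\frac{1-\beta}2\,(V_b+V_{-b})+\beta\,\mathrm{Unif}[bs_j-m^2,\ bs_j+m^2].$$
Removing the shift $bs_j$ changes the joint law of the head by $o(1)$ in total variation. The result is a samplable law $Q$ that does not depend on $s$.

Suppose an estimator as in Part 3 exists. Given a string $w$, draw the head from $Q$, and form the tail by adding uniform noise on $[-1,1]$ to $bw$. Run the estimator, and accept if
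$$\|\hat X_{\rm tail}-bw\|_2^2\le0.99\,b^2m.$$
For $w=H(s)$, this test accepts with probability at least $1/2-o(1)$.

For uniform $w$, let $S$ be the set of tail coordinates with $|Y_i|<1-b$. With high probability $|S|=(1-o(1))m$. Given $Y$ and the estimator's coins, $w_S$ is uniform. Let $e$ be a unit vector in the direction of $\hat X_S$, chosen arbitrarily if $\hat X_S=0$. Then
$$\|\hat X_S-bw_S\|_2^2\ge b^2\big(|S|-\langle e,w_S\rangle^2\big),\qquad\mathbb E\langle e,w_S\rangle^2=1.$$
So the test accepts with probability $o(1)$. This contradicts the security of $H$. ∎

## References

[ACM+14] P. Austrin, K.-M. Chung, M. Mahmoody, R. Pass, K. Seth. On the impossibility of cryptography with tamperable randomness. CRYPTO 2014.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[BH26] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

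[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

[CG18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT 2018.

[CS26] S. Compton, T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[DGK+25] I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. NeurIPS 2025.

[DHS20] J. Ding, S. Hopkins, D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. NeurIPS 2020.

[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

[dLN+21] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. NeurIPS 2021.

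[dNNS23] T. d'Orsi, R. Nasser, G. Novikov, D. Steurer. Higher degree sum-of-squares relaxations robust against oblivious outliers. SODA 2023. arXiv:2211.07327.

[dNS21] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. ICML 2021.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[KX26] P. Kothari, J. Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. SODA 2026.

[LBP24] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

[MM17] S. Mahloujifar, M. Mahmoody. Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. TCC 2017.

[MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[PWBM18] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

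[RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[WEM19] A. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.

[XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

## A Additional tools

**Lemma A.1.** *Fix $\theta\in(0,1)$ and $J\in\mathbb N$. Let $\mathcal M$ be the set of positive measures $\mu$ on $\mathbb R$ with*
$$\mu([-1,1])\ge1\qquad\text{and}\qquad\mu((-R,R))\le(2R)^\theta\quad\text{for all }R\ge1.$$
*There is a finite family of tuples $(\chi_0,\dots,\chi_J)$ of compactly supported $C^{J+1}$ piecewise polynomials, with rational coefficients and breakpoints, that has the following property. For every $\mu\in\mathcal M$, some tuple makes the matrix $\big(\int\chi_l^{(i)}d\mu\big)_{0\le i,l\le J}$ lie within operator-norm distance $1/2$ of the identity.*

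*Proof.* Fix $\mu\in\mathcal M$. We claim that the functionals $\chi\mapsto\int\chi^{(i)}d\mu$, for $0\le i\le J$, are linearly independent on $C_c^\infty(\mathbb R)$.

Otherwise $\mu$ solves a nontrivial homogeneous differential equation with constant coefficients, in the sense of distributions. Since $\mu$ is tempered, its Fourier transform is then supported on finitely many points. So $\mu$ has a density $\sum_{j=0}^dt^jT_j(t)$, where each $T_j$ is a finite linear combination of functions $e^{i\omega t}$ with real $\omega$, and $T_d\ne0$.

The average of $|T_d|^2$ over $[R,2R]$ tends to a positive limit, and $T_d$ is bounded. Hence $\int_R^{2R}|T_d|=\Omega(R)$, and so $\mu([R,2R])=\Omega(R^{d+1})$. This contradicts $\theta<1$ and proves the claim.

By the claim, some tuple of smooth compactly supported functions makes the matrix equal to the identity. Approximate these functions in $C^J$, within a fixed compact interval, by piecewise polynomials of the required kind. The matrix is then at distance less than $1/2$ from the identity, and this remains true on a neighborhood of $\mu$ in the vague topology.

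The set $\mathcal M$ is vaguely closed and uniformly bounded on compact sets, so it is vaguely compact. Finitely many of these neighborhoods cover it. ∎
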